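# Convergence and identification properties of trust region methods for nonconvex constraints

Claude

*Autonomous unpublished manuscript*

We study the trust region method of Burke, Moré and Toraldo for a continuously differentiable function on a closed set that need not be convex. If the curvature of the models is bounded, every limit point is critical in the sense of the limiting normal cone. For a semialgebraic set, the stronger tangent cone condition is then guaranteed exactly at the Clarke regular points. The main local result holds on any closed set. If the iterates converge to a stationary point and the curvature grows at most linearly, then they eventually remain in any identifiable $C^1$ manifold, provided that an accepted point lies in the manifold whenever its Cauchy point does. A version for degenerate problems covers nonlinear constraints under the Mangasarian–Fromovitz condition. On super-regular sets, with bounded curvature, the manifold can be replaced by an arbitrary identifiable set. An example shows that Clarke regularity is not enough for this last result.

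*Key words:* Trust region, nonconvex constraints, projected gradient, Cauchy point, Clarke regularity, super-regularity, degeneracy, identification of active constraints.

## 1. Introduction

A feasible trust region method for the problem

$$\min\{f(x): x\in\Omega\} \tag{1.1}$$

takes its trial step $s_k$ from the subproblem

$$\min\{\psi_k(w): x_k+w\in\Omega,\ \|w\|\le\Delta_k\}, \tag{1.2}$$

in which $\psi_k$ models the change in $f$. Burke, Moré and Toraldo (1990), building on Toint (1988), analyzed a method that only has to match a fraction of the decrease at a *Cauchy point* $x_k^C$, found by projecting a gradient step. Their global theory needs a convex $\Omega$, and their identification theorem needs a polyhedron. The method itself makes sense whenever nearest points can be computed, as they can for sparsity, rank and orthogonality constraints.

We extend this theory to a nonempty closed set $\Omega\subset\mathbb R^n$, with the same conditions on the step and the same rules for the radius. Throughout, $f:\mathbb R^n\to\mathbb R$ is continuously differentiable.

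Section 2 contains the geometry. Two first order conditions must now be distinguished. A point is *stationary* if the projected gradient $\nabla_\Omega f$ vanishes there, and *critical* if $-\nabla f$ lies in the limiting normal cone. Stationary points are critical, and the converse holds where $\Omega$ is Clarke regular.

Section 3 states the method. The curvature of $\psi_k$ is measured by a number $\beta_k\ge1$, and $\hat\beta_k=\max_{j\le k}\beta_j$. In increasing order of strength, our assumptions on the models are the condition of Powell (1984),

$$\sum_{k=0}^\infty 1/\hat\beta_k=\infty, \tag{1.3}$$

the linear growth condition

$$\beta_k\le\gamma(k+1)\quad\text{for some }\gamma>0\text{ and all }k, \tag{1.4}$$

and boundedness of $\{\beta_k\}$.

Section 4 shows that (1.3) gives $\liminf\|\nabla_\Omega f(x_k^C)\|=0$ on any closed set, if $\{f(x_k)\}$ is bounded below and $\nabla f$ is bounded and uniformly continuous near the iterates. This is the easy part, and the argument is Powell's. For convex sets it follows from Theorem 4.4 of Burke, Moré and Toraldo, where no bound on $\nabla f$ is needed. The later results on growing models by Baraldi and Kouri (2023), Dao, Phan and Roberts (2025), and Rieussec and Bastin (2026a) concern convex nonsmooth terms or unconstrained problems.

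Section 5 is the core of the paper. When $\{\beta_k\}$ is bounded, Theorem 5.4 shows that every limit point is critical. If in addition the iterates are bounded and $\Omega$ is super-regular, then $\|\nabla_\Omega f(x_k^C)\|$ tends to zero along the entire sequence of successful iterations. The main tool is Lemma 5.1, which limits the growth of the slope along a path of approximate steepest descent.

Section 6 shows that the regularity assumptions matter. For a semialgebraic set and bounded $\{\beta_k\}$, stationarity of a limit point is guaranteed if and only if the set is Clarke regular there. The method thus differs from gradient projection, whose limit points are stationary on every closed set (Olikier and Waldspurger, 2025).

Earlier trust region methods for nonconvex sets use different rules. Martínez and Santos (1995) assume bounded model Hessians and restart the radius above a fixed value after each accepted step. Aravkin, Baraldi and Orban (2022) and Leconte and Orban (2023) allow nonconvex nonsmooth terms, the latter with sublinearly growing Hessians, but limit the step to a multiple of a proximal gradient step.

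Section 7 contains the main result. Suppose that $x_k\to x^*$, that $M\subset\Omega$ is identifiable at $x^*$, and that on successful iterations

$$x_k^C\in M\ \Longrightarrow\ x_k+s_k\in M. \tag{1.5}$$

Theorem 7.1 shows that $x_k\in M$ for all large $k$ in two cases. In the first, $\Omega$ is any closed set, (1.4) holds, $x^*$ is stationary, and $M$ is flat in the sense of Section 2, as every $C^1$ manifold is. In the second, $M$ is arbitrary, $\{\beta_k\}$ is bounded, and $\Omega$ is super-regular at $x^*$.

By comparison, Theorem 7.2 of Burke, Moré and Toraldo assumes a polyhedron, a nondegenerate limit, bounded $\{\beta_k\}$, and second order agreement between model and function. The first case of Theorem 7.1 needs none of these four assumptions. Burke and Moré (1994) and Lin and Moré (1999) remove nondegeneracy for polyhedra. Conn, Gould, Sartenaer and Toint (1993) treat convex constraints under linear independence and nondegeneracy. The geometric theory of Wright (1993), Hare and Lewis (2004), and Drusvyatskiy and Lewis (2014) reduces identification to the convergence of first order residuals, which must then be proved for each algorithm. We do not address rates of convergence.

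## 2. Normal cones and identifiable sets

We use the terminology of Rockafellar and Wets (1998). The tangent cone $T(x)$ at $x\in\Omega$ consists of the limits of $(y_i-x)/t_i$ with $y_i\in\Omega$ and $t_i\downarrow0$. Its polar $\hat N(x)$ is the set of $v$ such that $\langle v,y-x\rangle\le o(\|y-x\|)$ for $y\in\Omega$. The limiting normal cone $N(x)$ consists of the limits of $v_i\in\hat N(y_i)$ with $y_i\to x$, and the mapping $N$ has a closed graph. The set $\Omega$ is *(Clarke) regular* at $x$ if $N(x)=\hat N(x)$.

All nearest points to $-\nabla f(x)$ in $T(x)$ have the same length,

$$\|\nabla_\Omega f(x)\|=\max\{-\langle\nabla f(x),w\rangle: w\in T(x),\ \|w\|\le1\}\le\operatorname{dist}(-\nabla f(x),\hat N(x)). \tag{2.1}$$

Thus $x$ is stationary when $-\nabla f(x)\in\hat N(x)$, and critical when $-\nabla f(x)\in N(x)$.

When a point $x^*\in\Omega$ has been fixed, we write

$$g^*=\nabla f(x^*),\qquad \Omega_r=\{y\in\Omega:\|y-x^*\|\le r\},\qquad \chi(z)=\operatorname{dist}(-g^*,N(z)).$$

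Following Lewis, Luke and Malick (2009), we call $\Omega$ *super-regular* at $x^*$ if for every $\kappa>0$ there is an $r>0$ such that

$$\langle v,y-z\rangle\le\kappa\|v\|\,\|y-z\|,\qquad y,z\in\Omega_r,\quad v\in N(z).$$

They show that this property implies regularity. It holds for convex sets, for prox-regular sets, and for inverse images of closed convex sets under $C^1$ mappings that satisfy Robinson's constraint qualification.

**Definition.** A set $M\subset\Omega$ is *identifiable* at $x^*$ if there are $\epsilon_0,r>0$ such that $M$ contains every $z\in\Omega_r$ with $\chi(z)\le\epsilon_0$. It is *flat* at $x^*$ if $\langle g^*,y-z\rangle=o(\|y-z\|)$ as $y,z\to x^*$ in $M$.

Identifiable sets were introduced by Drusvyatskiy and Lewis (2014). A $C^1$ manifold in $\Omega$ through a stationary point is flat, because its tangent space is a subspace of $T(x^*)$ and so is orthogonal to $g^*$. The face of a polyhedron exposed by $-g^*$ is also flat.

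The next lemma adapts the linear growth argument of Lewis and Tian (2025).

**Lemma 2.1.** *Let $x^*$ be stationary, and let $M$ be flat and identifiable at $x^*$. For every $\kappa>0$ there is an $r>0$ such that*

$$\langle g^*,y-z\rangle\ge-\kappa\|y-z\|,\qquad y\in\Omega_r,\quad z\in M\cap\Omega_r. \tag{2.2}$$

**Proof.** Take $\epsilon_0$ and a radius $r_0$ from the definition of identifiability. By stationarity we may reduce $r_0$ so that $\langle g^*,u-x^*\rangle\ge-\frac12\epsilon_0\|u-x^*\|$ on $\Omega_{r_0}$. Given $y\in\Omega_{r_0}$, let $u$ minimize $\langle g^*,\cdot\rangle+\epsilon_0\|\cdot-y\|$ on $\Omega_{r_0}$. Then $\langle g^*,y-u\rangle\ge\epsilon_0\|y-u\|$, and hence

$$\tfrac12\epsilon_0\|u-x^*\|\le(\|g^*\|+\epsilon_0)\|y-x^*\|.$$

For $y$ near $x^*$, the point $u$ is therefore near $x^*$ and is a local minimizer on $\Omega$. A local minimizer on $\Omega$ of a finite convex function $h$ satisfies $0\in\partial h(u)+N(u)$ (Rockafellar and Wets, 1998, Theorem 8.15). Thus $\chi(u)\le\epsilon_0$, and $u\in M$. We may assume that $\kappa\le\epsilon_0$. For small $r$, flatness gives

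$$\langle g^*,y-z\rangle\ge\epsilon_0\|y-u\|-\kappa\|u-z\|\ge-\kappa\|y-z\|.\qquad\square$$

The following condition allows us to treat several situations with one proof.

**Definition.** The *support condition* holds at $x^*$ if there is an $\epsilon_0>0$ with the following property. For every $\kappa>0$ there is an $r>0$ such that each $z\in\Omega_r$ with $\chi(z)\le\epsilon_0$ admits a vector $p$ with $\|p\|\le\chi(z)$ and

$$\langle g^*,y-z\rangle\ge\langle p,y-z\rangle-\kappa\|y-z\|,\qquad y\in\Omega_r. \tag{2.3}$$

**Lemma 2.2.** *The support condition holds at $x^*$ in each of the following cases.*

(a) *The point $x^*$ is not critical.*

(b) *The set $\Omega$ is super-regular at $x^*$.*

(c) *The point $x^*$ is stationary, and some set is flat and identifiable at $x^*$.*

**Proof.** In case (a), $\chi$ is bounded away from zero near $x^*$ because $N$ has a closed graph, so the condition is vacuous for small $\epsilon_0$ and $r$. In case (b), take $\epsilon_0=1$, let $v\in N(z)$ be nearest to $-g^*$, and set $p=g^*+v$. Since $\|v\|\le\|g^*\|+1$, super-regularity gives (2.3). In case (c), take $p=0$ and use Lemma 2.1. $\square$

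## 3. The trust region method

Fix constants

$$0<\eta_1<\eta_2<1,\qquad 0<\sigma_1<\sigma_2<1<\sigma_3,\qquad 0<\mu_0<\tfrac12,\qquad 0<\mu_1<\mu_2,$$

together with $\gamma_1,\gamma_3>0$ and $\gamma_2\in(0,1)$. Iteration $k$ begins with $x_k\in\Omega$, a radius $\Delta_k>0$, and a model $\psi_k$ with $\psi_k(0)=0$. We put $g_k=\nabla f(x_k)$ and assume that

$$\beta_k=1+\sup\left\{\frac{|\psi_k(w)-\langle g_k,w\rangle|}{\|w\|^2}: x_k+w\in\Omega,\ 0<\|w\|\le\mu_2\Delta_k\right\} \tag{3.1}$$

is finite. A quadratic model with Hessian $B_k$ has $\beta_k\le1+\frac12\|B_k\|$.

For $\alpha>0$, let $x_k+s_k(\alpha)$ be any nearest point to $x_k-\alpha g_k$ in $\Omega$. The parameter $\alpha_k>0$ must satisfy

$$\psi_k(s_k(\alpha_k))\le\mu_0\langle g_k,s_k(\alpha_k)\rangle,\qquad\|s_k(\alpha_k)\|\le\mu_2\Delta_k. \tag{3.2}$$

In addition, either $\alpha_k\ge\gamma_1$, or $\alpha_k\ge\gamma_2\bar\alpha_k$ for some $\bar\alpha_k>0$ such that

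$$\psi_k(s_k(\bar\alpha_k))\ge(1-\mu_0)\langle g_k,s_k(\bar\alpha_k)\rangle\quad\text{or}\quad\|s_k(\bar\alpha_k)\|\ge\mu_1\Delta_k. \tag{3.3}$$

The trial step is any $s_k$ with

$$\psi_k(s_k)\le\mu_0\psi_k(s_k(\alpha_k)),\qquad\|s_k\|\le\mu_2\Delta_k,\qquad x_k+s_k\in\Omega. \tag{3.4}$$

Let $\rho_k=(f(x_k+s_k)-f(x_k))/\psi_k(s_k)$. The *successful* iterations form the set $\mathcal S=\{k:\rho_k>\eta_1\}$. We set $x_{k+1}=x_k+s_k$ for $k\in\mathcal S$ and $x_{k+1}=x_k$ otherwise, and we choose

$$\frac{\Delta_{k+1}}{\Delta_k}\in\begin{cases}[\sigma_1,\sigma_2],&\rho_k\le\eta_1,\\ [\sigma_1,\sigma_3],&\eta_1<\rho_k<\eta_2,\\ [1,\sigma_3],&\rho_k\ge\eta_2.\end{cases}$$

These are the basic rules of Burke, Moré and Toraldo (1990). We do not treat the variants of (3.4) and of the radius update that they also mention. The method stops at a stationary iterate, and a *run* means an infinite sequence allowed by the rules in which no iterate is stationary.

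On a nonconvex set the path $s_k(\cdot)$ can jump, and $\|s_k(\alpha)\|/\alpha$ need not be monotone. The following standard properties remain.

**Lemma 3.1.** (a) $\|s_k(\alpha)\|^2\le-2\alpha\langle g_k,s_k(\alpha)\rangle$, *and hence* $\|s_k(\alpha)\|\le2\alpha\|g_k\|$.

(b) *Both $\|s_k(\alpha)\|$ and $-\langle g_k,s_k(\alpha)\rangle$ are nondecreasing in $\alpha$.*

(c) $-g_k-s_k(\alpha)/\alpha\in\hat N(x_k+s_k(\alpha))$.

**Proof.** The vector $s_k(\alpha)$ minimizes $\langle g_k,w\rangle+\|w\|^2/(2\alpha)$ on $\Omega-x_k$. Comparison with $w=0$ gives (a), and the first order condition is (c). If $s$ and $s'$ correspond to $\alpha<\alpha'$, comparing each with the other gives

$$2\alpha\langle g_k,s-s'\rangle\le\|s'\|^2-\|s\|^2\le2\alpha'\langle g_k,s-s'\rangle,$$

and (b) follows. $\square$

Part (c) shows that $s_k(\alpha)\ne0$ in a run, so $\psi_k(s_k)<0$. An admissible $\alpha_k$ is found by trying $\gamma_1,\gamma_1\gamma_2,\gamma_1\gamma_2^2,\dots$ until (3.2) holds. Indeed, a rejected value satisfies (3.3). For small $\alpha$, part (a) gives $\|s_k(\alpha)\|\le\mu_2\Delta_k$ and $\psi_k(s_k(\alpha))\le(1-2\alpha\beta_k)\langle g_k,s_k(\alpha)\rangle$, so the search ends.

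With $\hat\alpha_k=\min\{\alpha_k,\gamma_3\}$, define

$$c_k=s_k(\hat\alpha_k),\qquad x_k^C=x_k+c_k,\qquad\pi_k=\|c_k\|/\hat\alpha_k,\qquad d_k=-\langle g_k,c_k\rangle.$$

Lemma 3.1, (3.2) and (3.4) give

$$\|c_k\|\le\mu_2\Delta_k,\qquad-\psi_k(s_k)\ge\mu_0^2d_k,\qquad d_k\ge\tfrac12\pi_k\|c_k\|=\tfrac12\hat\alpha_k\pi_k^2, \tag{3.5}$$

$$\|x_k^C-x_k\|\le\gamma_3\pi_k,\qquad\operatorname{dist}(-g_k,\hat N(x_k^C))\le\pi_k. \tag{3.6}$$

A successful iteration reduces $f$ by at least $\eta_1\mu_0^2d_k$. Hence

$$\sum_{k\in\mathcal S}d_k<\infty \tag{3.7}$$

if $\{f(x_k)\}$ is bounded below, and in particular if the run has a limit point. Finally, if $q(k)$ is the number of successful iterations before iteration $k$, then

$$\Delta_k\le\sigma_3^{q(k)}\sigma_2^{k-q(k)}\Delta_0. \tag{3.8}$$

**Lemma 3.2.** *Let $a=\min\{\gamma_1,\gamma_3,\frac12\gamma_2\mu_0\}$. If $\hat\alpha_k<a/\beta_k$, then $\hat\alpha_k\ge\gamma_2\bar\alpha_k$ and $\|s_k(\bar\alpha_k)\|\ge\mu_1\Delta_k$. Consequently, if $\|g_k\|\le G$ and $b=\min\{a,\gamma_2\mu_1/(2G)\}$, then*

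$$\hat\alpha_k\ge b\min\{\Delta_k,1/\beta_k\},\qquad d_k\ge\tfrac12b\,\pi_k^2\min\{\Delta_k,1/\beta_k\}. \tag{3.9}$$

**Proof.** If $\hat\alpha_k<a/\beta_k$, then $\hat\alpha_k=\alpha_k<\gamma_1$, so $\hat\alpha_k\ge\gamma_2\bar\alpha_k$. Put $\bar s=s_k(\bar\alpha_k)$. If $\|\bar s\|<\mu_1\Delta_k$, then (3.1), (3.3) and Lemma 3.1 give

$$\beta_k\|\bar s\|^2\ge-\mu_0\langle g_k,\bar s\rangle\ge\mu_0\|\bar s\|^2/(2\bar\alpha_k),$$

which contradicts $\hat\alpha_k<a/\beta_k$. Thus $\mu_1\Delta_k\le\|\bar s\|\le2\bar\alpha_k\|g_k\|$, and (3.9) follows with the help of (3.5). $\square$

## 4. Global convergence

Estimate (3.9) is enough for the argument of Powell (1984).

**Theorem 4.1.** *Assume that $\{f(x_k)\}$ is bounded below, and that $\nabla f$ is bounded and uniformly continuous on the set of points within distance one of the iterates. If (1.3) holds, then*

$$\liminf_{k\to\infty}\pi_k=0,\qquad\liminf_{k\to\infty}\|\nabla_\Omega f(x_k^C)\|=0.$$

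*In particular, a bounded run that satisfies (1.3) has a critical limit point.*

**Proof.** By (2.1) and (3.6), it suffices to prove the first assertion. Suppose that $\pi_k\ge\epsilon>0$ for all $k$. Let $\omega$ be a modulus of continuity of $\nabla f$ on the stated set. When $\mu_2\Delta_k\le1$,

$$|f(x_k+s_k)-f(x_k)-\psi_k(s_k)|\le\big(\omega(\mu_2\Delta_k)+\mu_2\beta_k\Delta_k\big)\mu_2\Delta_k. \tag{4.1}$$

By (3.5) and (3.9), there is a $\delta_1\in(0,1]$ such that $\beta_k\Delta_k\le\delta_1$ implies $\rho_k\ge\eta_2$. Induction gives $\hat\beta_k\Delta_k\ge\delta=\min\{\Delta_0,\sigma_1\delta_1\}$ for all $k$. Now (3.7) and (3.9) show that $\sum_{k\in\mathcal S}1/\hat\beta_k$ is finite.

Choose an integer $p$ with $\sigma_3\sigma_2^{p-1}<1$. If $q(k)\le k/p$, then (3.8) gives

$$\delta/\hat\beta_k\le(\sigma_3\sigma_2^{p-1})^{k/p}\Delta_0,$$

so these indices contribute a finite amount to (1.3). If $q(k)>k/p$, then successful iteration number $\lfloor k/p\rfloor+1$ has an index $k'<k$, and $1/\hat\beta_k\le1/\hat\beta_{k'}$. Each $k'$ arises from at most $p$ indices $k$. The whole series therefore converges, contrary to (1.3). $\square$

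On a general closed set, feasible descent may be available only at widely separated distances from a point. The next proof uses the fact that a shrinking radius passes through every scale.

**Theorem 4.2.** *If (1.4) holds, then $\mathcal S$ is infinite.*

**Proof.** Otherwise $x_k=x$ and $g_k=g$ for all large $k$, and $\Delta_k$ decreases geometrically. Then $\beta_k\Delta_k\to0$, and (3.9) gives $\hat\alpha_k\ge b\Delta_k$ for large $k$. Since $x$ is not stationary, there are an $\epsilon>0$ and nonzero vectors $w_j\to0$ with $x+w_j\in\Omega$ and $\langle g,w_j\rangle\le-\epsilon\|w_j\|$.

For large $j$, let $k$ be the last index with $\epsilon b\Delta_k\ge\|w_j\|$. Then $k\to\infty$ with $j$, and $\|w_j\|>\epsilon b\sigma_1\Delta_k$. The minimizing property of $c_k$ gives

$$d_k\ge\epsilon\|w_j\|-\frac{\|w_j\|^2}{2\hat\alpha_k}\ge\tfrac12\epsilon\|w_j\|\ge\tfrac12\epsilon^2b\sigma_1\Delta_k.$$

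By (4.1), $\rho_k\to1$ along these indices, a contradiction. $\square$

## 5. Slopes and Cauchy points

We call $\lambda_k=d_k/\Delta_k$ the *slope* at iteration $k$. The radius may become very small while the slope is small, and the rules never force it to recover. To obtain more than a lower limit for $\pi_k$, we must show that the slope cannot then become large again.

For a convex function, the slope is nonincreasing along an exact steepest descent curve. A step that attains only a fraction of the available decrease can multiply the slope by a constant. The next lemma shows that these factors cannot accumulate. Its use of finite dimension is in the spirit of the length bound of Manselli and Pucci (1991).

**Lemma 5.1.** *For every $K\ge1$ there is a $\Lambda\ge1$, depending only on $K$ and $n$, with the following property. Let $x_i\in\mathbb R^n$, $f_i\in\mathbb R$, $\Delta_i>0$ and $\lambda_i>0$ be given for $j\le i\le k$. Assume that, for $j\le i<k$,*

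$$\Delta_i\le\Delta_{i+1},\quad\|x_{i+1}-x_i\|\le K\Delta_i,\quad f_i-f_{i+1}\ge\lambda_i\Delta_i/K,\quad\lambda_{i+1}\le K\lambda_i, \tag{5.1}$$

*and that there is a vector $p_i$ with $\|p_i\|\le K\lambda_i$ and*

$$f_l-f_i\ge\langle p_i,x_l-x_i\rangle-K\lambda_i\Delta_i-K\lambda_j\|x_l-x_i\|,\qquad j\le l\le k. \tag{5.2}$$

*Then $\lambda_k\le\Lambda\lambda_j$.*

**Proof.** Put $R=28K^8$, fix an integer $J>(4K^4+1)^n$, and let $\Lambda=R^{J+1}$. Write $\ell_m=R^m\lambda_j$, and suppose that $\lambda_k>\ell_{J+1}$.

For $1\le m\le J+1$, let $t_m$ be the last index $i$ with $\lambda_i\le\ell_m$. These indices are nondecreasing in $m$ and less than $k$. By the last inequality in (5.1), $\lambda_i\ge\ell_m/K$ for all $i\ge t_m$. Define

$$L_m=\sum_{i=t_m}^{k-1}\Delta_i,\qquad F_m=f_{t_m}-f_k,\qquad y_m=x_{t_m}-x_k.$$

Then $\|y_m\|\le KL_m$. Summing the decreases in (5.1), and applying (5.2) with $i=t_m$ and $l=k$, we obtain

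$$K^{-2}\ell_mL_m\le F_m\le\langle p_{t_m},y_m\rangle+K\ell_m\Delta_{t_m}+K^2\ell_0L_m\le3K^2\ell_mL_m. \tag{5.3}$$

If $m<m'$, then $F_{m'}\le F_m$, so (5.3) gives

$$L_{m'}\le3K^4L_m/R. \tag{5.4}$$

In particular, $\Delta_{t_m}\le\Delta_{t_{m+1}}\le L_{m+1}\le3K^4L_m/R$ for $m\le J$.

The vectors $v_m=p_{t_m}/\ell_m$ and $u_m=y_m/L_m$ have norm at most $K$. Dividing (5.3) by $\ell_mL_m$ yields

$$\langle v_m,u_m\rangle\ge K^{-2}-4K^6/R,\qquad m\le J. \tag{5.5}$$

For $m<m'$, apply (5.2) with $i=t_{m'}$ and $l=t_m$. Since $\|y_m-y_{m'}\|\le KL_m$,

$$\langle p_{t_{m'}},y_m\rangle\le F_m+2K^2\ell_{m'}L_{m'}+K^2\ell_0L_m.$$

Division by $\ell_{m'}L_m$, together with (5.3) and (5.4), gives $\langle v_{m'},u_m\rangle\le10K^6/R$. Subtracting this from (5.5), we find that $\langle v_m-v_{m'},u_m\rangle\ge1/(2K^2)$. Hence $\|v_m-v_{m'}\|\ge1/(2K^3)$.

The open balls of radius $1/(4K^3)$ about $v_1,\dots,v_J$ are therefore disjoint, and they lie in a ball of radius $K+1/(4K^3)$. Comparing volumes gives $J\le(4K^4+1)^n$, a contradiction. $\square$

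The support condition provides the estimates needed to apply this lemma to a run.

**Lemma 5.2.** *Let the support condition hold at $x^*$, and let $b$ be the constant of Lemma 3.2 for $G=\|g^*\|+1$. There are constants $C\ge1$ and $\bar\lambda>0$ with the following property. For every $\kappa>0$ one can choose $r>0$ and $\delta_1\in(0,1]$, with $\mu_2\delta_1\le r/4$, so that* (a)–(c) *hold at each iteration $i$ that is small, in the sense that*

$$\|x_i-x^*\|\le r/2,\qquad\hat\beta_i\Delta_i\le\delta_1.$$

(a) $\lambda_i\ge\frac12b\pi_i^2$ *and* $|f(x_i+s_i)-f(x_i)-\psi_i(s_i)|\le C\kappa\Delta_i$.

(b) *If $\lambda_i\le\bar\lambda$, there is a vector $p_i$ with $\|p_i\|\le C(\lambda_i+\kappa)$ such that, for $y\in\Omega_r$,*

$$f(y)-f(x_i)\ge\langle p_i,y-x_i\rangle-C(\lambda_i+\kappa)\Delta_i-2\kappa\|y-x_i\|.$$

(c) *If $\lambda_i\le\bar\lambda$ and iteration $i+1$ is also small, then $\lambda_{i+1}\le C(\lambda_i+\kappa)$.*

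**Proof.** Put $\bar\lambda=b\epsilon_0^2/8$. We may assume that $\kappa\le\min\{1,\epsilon_0/2\}$. Choose $r$ as in the support condition, and small enough that $\|\nabla f(y)-g^*\|\le\kappa$ whenever $\|y-x^*\|\le r$. Let $a'=\min\{a,\gamma_2r/(4G)\}$, and choose $\delta_1\le1$ with

$$\mu_2\delta_1\le\min\{r/4,\ \kappa,\ a'\kappa\}.$$

At a small iteration, $x_i^C$ and $x_i+s_i$ lie in $\Omega_r$. The model error is at most $(2\kappa+\beta_i\|s_i\|)\|s_i\|\le3\mu_2\kappa\Delta_i$. Together with (3.9), this proves (a).

Let $\lambda_i\le\bar\lambda$. Then $\pi_i\le\epsilon_0/2$, and (3.6) gives $\chi(x_i^C)\le\pi_i+\kappa\le\epsilon_0$. Hence (2.3) holds at $z=x_i^C$ with a vector $p_i$ of norm at most $\pi_i+\kappa$. In particular,

$$-\langle g_i,y-x_i^C\rangle\le(\pi_i+3\kappa)\|y-x_i^C\|,\qquad y\in\Omega_r. \tag{5.6}$$

We claim that

$$\pi_i\le\frac{16}{\gamma_2\mu_1}\lambda_i+3\kappa. \tag{5.7}$$

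If $\hat\alpha_i\ge a'/\beta_i$, then $\pi_i\le\mu_2\beta_i\Delta_i/a'\le\kappa$. Otherwise Lemmas 3.1 and 3.2 show that $\hat\alpha_i\ge\gamma_2\bar\alpha_i$ and that $\bar s=s_i(\bar\alpha_i)$ satisfies

$$\mu_1\Delta_i\le\|\bar s\|\le2G\bar\alpha_i\le r/2.$$

If $\|c_i\|\ge\gamma_2\|\bar s\|/8$, then (5.7) follows from $\pi_i\le2d_i/\|c_i\|$. In the remaining case, $\|\bar s\|/\bar\alpha_i\ge8\pi_i$ and $\|\bar s-c_i\|\le2\|\bar s\|$. Taking $y=x_i+\bar s$ in (5.6), we obtain

$$4\pi_i\|\bar s\|\le\frac{\|\bar s\|^2}{2\bar\alpha_i}\le-\langle g_i,\bar s\rangle\le d_i+2(\pi_i+3\kappa)\|\bar s\|.$$

Thus $\pi_i\le\lambda_i/(2\mu_1)+3\kappa$, and the claim is proved.

For $y\in\Omega_r$ we have $f(y)-f(x_i)\ge\langle g^*,y-x_i\rangle-\kappa\|y-x_i\|$. Write $y-x_i=(y-x_i^C)+c_i$, and use (2.3) and $\langle g^*,c_i\rangle\ge-d_i-\kappa\|c_i\|$. The result is

$$f(y)-f(x_i)\ge\langle p_i,y-x_i\rangle-d_i-(\pi_i+3\kappa)\|c_i\|-2\kappa\|y-x_i\|.$$

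By (5.7), part (b) holds with a constant $C_1$ that depends only on the constants of the method.

For (c), take $y=x_{i+1}^C$. Since $f(x_{i+1})\le f(x_i)$,

$$d_{i+1}\le f(x_i)-f(y)+2\kappa\mu_2\Delta_{i+1}\le(C_1+2)(\lambda_i+\kappa)\big(\|y-x_i\|+\Delta_i\big)+2\kappa\mu_2\Delta_{i+1}.$$

Here $\|y-x_i\|\le\mu_2(\Delta_i+\Delta_{i+1})$ and $\Delta_i\le\Delta_{i+1}/\sigma_1$. Division by $\Delta_{i+1}$ gives (c), with $C$ independent of $\kappa$. $\square$

We can now bound the radius from below at every iteration near $x^*$ where $\pi_k$ is large. No growth condition on the models is needed.

**Theorem 5.3.** *Assume that $\{f(x_k)\}$ is bounded below and that the support condition holds at $x^*$. For every $\epsilon>0$ there are a neighborhood $U$ of $x^*$ and a $\delta>0$ such that the set $\mathcal B=\{k:x_k\in U,\ \pi_k\ge\epsilon\}$ satisfies*

$$\hat\beta_k\Delta_k\ge\delta\quad(k\in\mathcal B),\qquad\sum_{k\in\mathcal B\cap\mathcal S}1/\hat\beta_k<\infty.$$

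**Proof.** Take $C$ and $\bar\lambda$ from Lemma 5.2. Let $K=\max\{2C,\mu_2,1/(\eta_2\mu_0^2)\}$, and take $\Lambda$ from Lemma 5.1. Set

$$\lambda^*=\min\{\bar\lambda,\tfrac12b\epsilon^2\},\qquad\tau=\frac{\lambda^*}{4C\Lambda},\qquad\kappa=\frac{(1-\eta_2)\mu_0^2\tau}{C},$$

so that $\kappa\le\tau<\lambda^*$. Let $r$ and $\delta_1$ correspond to $\kappa$. By (3.5) and Lemma 5.2(a), a small iteration with $\lambda_i\ge\tau$ has $\rho_i\ge\eta_2$, and therefore

$$\Delta_{i+1}\ge\Delta_i,\qquad f(x_i)-f(x_{i+1})\ge\lambda_i\Delta_i/K. \tag{5.8}$$

Choose $k_0$ with $f(x_{k_0})-\inf_if(x_i)\le r\tau/(8K^2)$. Let $U$ be the ball of radius $r/8$ about $x^*$, and let

$$\delta=\min\{\sigma_1\delta_1,\Delta_0,\dots,\Delta_{k_0}\}.$$

Suppose that $k\in\mathcal B$ and $\hat\beta_k\Delta_k<\delta$. Then $k>k_0$, iteration $k$ is small, and $\lambda_k\ge\lambda^*$. Let $j\ge k_0$ be the least index such that all iterations from $j$ to $k$ are small and have slope at least $\tau$. By (5.8), $\Delta_j\le\Delta_k<\Delta_{k_0}$, so $j>k_0$. Also,

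$$\|x_j-x_k\|\le K\sum_{i=j}^{k-1}\Delta_i\le\frac{K^2}{\tau}\big(f(x_j)-f(x_k)\big)\le\frac r8,$$

and $\hat\beta_{j-1}\Delta_{j-1}\le\hat\beta_k\Delta_k/\sigma_1<\delta_1$. It follows that $\|x_{j-1}-x_j\|\le r/4$, so iteration $j-1$ is small. The choice of $j$ then forces $\lambda_{j-1}<\tau$, and Lemma 5.2(c) gives $\lambda_j\le2C\tau$.

Let $k'$ be the first index in $[j,k]$ with $\lambda_{k'}\ge\lambda^*$. For $j\le i<k'$ we have $\kappa\le\lambda_i\le\bar\lambda$. Lemma 5.2 and (5.8) show that the hypotheses of Lemma 5.1 hold on $[j,k']$ with $f_i=f(x_i)$. Hence

$$\lambda_{k'}\le\Lambda\lambda_j\le2C\Lambda\tau=\lambda^*/2.$$

This contradiction proves the bound on the radius. By (3.9), $d_k\ge\frac12b\epsilon^2\delta/\hat\beta_k$ on $\mathcal B$, and (3.7) completes the proof. $\square$

A sum with similar weights appears in Rieussec and Bastin (2026b), for unconstrained problems with a radius proportional to the gradient norm. We need two consequences of Theorem 5.3.

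**Theorem 5.4.** *Let $\{\beta_k\}$ be bounded, and let $x^*$ be a limit point of the run. Then $x^*$ is critical. If the support condition holds at $x^*$, then every subsequence of successful iterations with $x_{k_i}\to x^*$ satisfies*

$$\pi_{k_i}\to0,\qquad x_{k_i}^C\to x^*,\qquad\|\nabla_\Omega f(x_{k_i}^C)\|\to0.$$

**Proof.** Under the support condition, the set $\mathcal B\cap\mathcal S$ in Theorem 5.3 is finite for each $\epsilon$. Hence $\pi_{k_i}\to0$, and the other limits follow from (2.1) and (3.6).

Such a subsequence exists, because $\mathcal S$ is infinite and unsuccessful iterations do not move the iterate. If $x^*$ were not critical, the support condition would hold by Lemma 2.2(a). Then $\pi_{k_i}\to0$, and (3.6) would give $-g^*\in N(x^*)$, a contradiction. $\square$

In particular, if $\{\beta_k\}$ and the run are bounded and $\Omega$ is super-regular at each limit point, then $\|\nabla_\Omega f(x_k^C)\|\to0$ along $\mathcal S$.

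**Theorem 5.5.** *If (1.4) holds, $x_k\to x^*$, and the support condition holds at $x^*$, then $\liminf_{k\in\mathcal S}\pi_k=0$.*

**Proof.** By Theorem 4.2, the successful iterations form an infinite sequence $k_1<k_2<\cdots$. Suppose that $\pi_{k_i}\ge\epsilon>0$ for all large $i$. Theorem 5.3 shows that $\sum_i1/\hat\beta_{k_i}$ is finite. Together with (3.8), it also gives, for large $i$,

$$\frac{\delta}{\gamma(k_i+1)}\le\Delta_{k_i}\le(\sigma_3/\sigma_2)^{i-1}\sigma_2^{k_i}\Delta_0.$$

Taking logarithms, we find that $k_i=O(i)$. Then $\hat\beta_{k_i}=O(i)$ by (1.4), so the sum is infinite, a contradiction. $\square$

## 6. The role of regularity

Theorem 5.4 gives stationarity at every limit point where $\Omega$ is regular. For semialgebraic sets, no weaker assumption on the set will do. Levin, Kileel and Boumal (2023) linked nonregularity to sequences along which the projected gradient vanishes although the limit is not stationary. The following theorem produces a run with a nonstationary limit at every nonregular point.

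**Theorem 6.1.** *Let $\Omega$ be closed and semialgebraic, let $x^*\in\Omega$, and fix the constants of the method. The following statements are equivalent.*

(a) *The set $\Omega$ is regular at $x^*$.*

(b) *For every continuously differentiable $f$, if a run with bounded $\{\beta_k\}$ has $x^*$ as a limit point, then $x^*$ is stationary.*

**Proof.** Theorem 5.4 shows that (a) implies (b). Suppose that (a) fails. Take $x^*=0$ and $v\in N(0)\setminus\hat N(0)$. The set

$$Z=\{(z,u,\nu): z\in\Omega\setminus\{0\},\ \nu>0,\ \nu\langle u,y-z\rangle\le\|y-z\|^2\text{ for all }y\in\Omega\}$$

is semialgebraic, and its vectors $u$ are the proximal normals at $z$. Every limiting normal is a limit of proximal normals at nearby points (Rockafellar and Wets, 1998, Exercise 6.18). For $v$ these points eventually differ from $0$, since $\hat N(0)$ is closed. As $\nu$ may always be reduced, $(0,v,0)$ lies in the closure of $Z$.

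The curve selection lemma (Bochnak, Coste and Roy, 1998) provides a continuous semialgebraic arc $(z(t),u(t),\nu(t))$ that starts at $(0,v,0)$ and lies in $Z$ for $t>0$. The function $\|z(t)\|$ is strictly increasing near zero, so we may assume that $\|z(t)\|=t$. Puiseux expansions show that there are a unit vector $e$ and an integer $m\ge1$ such that, for small $t>0$, the arc is smooth and

$$z'(t)=e+o(1),\qquad\|z''(t)\|\le t^{-m},\qquad\nu(t)\ge t^m.$$

Both $z'(t)$ and $-z'(t)$ are tangent to $\Omega$. Hence $\langle u(t),z'(t)\rangle=0$ and $\langle v,e\rangle=0$.

For a small $t_0>0$, put $h_k=t_k^{m+2}$ and $t_{k+1}=t_k-h_k$. Then $t_k\downarrow0$ and $t_{k+1}/t_k\to1$. Define

$$x_k=z(t_k),\quad s_k=x_{k+1}-x_k,\quad\Delta_k=\|s_k\|/\mu_2,\quad g_k=t_ke-u(t_k),\quad\psi_k(w)=\langle g_k,w\rangle.$$

Taylor's formula gives $s_k=-h_kz'(t_k)+O(t_k^2h_k)$, and so $-\psi_k(s_k)=(1+o(1))t_kh_k$. If $x_k+w\in\Omega$ and $\|w\|\le\|s_k\|$, then

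$$-\psi_k(w)\le t_k\|s_k\|+t_k^{-m}\|s_k\|^2=(1+o(1))t_kh_k.$$

Also, $\Delta_{k+1}/\Delta_k\to1$. After discarding finitely many terms, we may therefore assume that (3.4) holds for every admissible $\alpha_k$, that $\Delta_{k+1}/\Delta_k\in[\sigma_1,\sigma_3]$, and that $\langle g_k,z'(t_k)\rangle>0$.

It remains to construct $f$. Fix $\bar\rho\in(\eta_1,\eta_2)$, and put $f_k=-\bar\rho\sum_{i\ge k}\psi_i(s_i)$. Add an index $\infty$ with $t_\infty=0$, $x_\infty=0$, $f_\infty=0$ and $g_\infty=-v$. As $k,l\to\infty$, with the value $\infty$ allowed,

$$f_k-f_l=o(|t_k-t_l|),\qquad x_k-x_l=(t_k-t_l)(e+o(1)),\qquad\langle g_l,e\rangle\to0.$$

Consequently $f_k-f_l-\langle g_l,x_k-x_l\rangle=o(\|x_k-x_l\|)$. The theorem of Whitney (1934) states that continuous values and gradients which satisfy this estimate uniformly on a compact set extend to a $C^1$ function on $\mathbb R^n$. It applies to $\{x_k\}\cup\{0\}$, whose only accumulation point is $0$.

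For the resulting $f$ we have $\rho_k=\bar\rho$ and $\beta_k=1$. No $x_k$ is stationary, because $-z'(t_k)$ is a tangent descent direction. Thus $\{x_k\}$ is a run. Its limit is not stationary, since $-\nabla f(0)=v\notin\hat N(0)$. $\square$

The steps in this proof attain asymptotically the largest model decrease available within the bound $\mu_2\Delta_k$. The failure comes from a radius that shrinks faster than the distance to $x^*$.

Our next example shows that regularity cannot replace super-regularity in the second part of Theorem 5.4.

**Example 6.2.** For $j\ge1$ let $w_j=4^{-j}$ and $I_j=[2^{-j},2^{-j}+w_j]$. Let $a_j$ be the midpoint of $I_j$, and put $a_0=1$. Choose a continuous function $\phi$ with $\phi(t)=-t$ for $t\le0$ that is $C^1$ for $t>0$. For $t>0$, require that $0<\phi'\le1$, that $\phi'=1$ outside the intervals $I_j$, and that $\phi'\le\eta_1w_{j+1}/6$ on the middle third of $I_j$.

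Let $\Omega$ be the epigraph of $\phi$. Since $\phi(t)=|t|+O(t^2)$ and $|\phi'|\le1$, the cone $\hat N(0)$ contains all normals at nearby points. Hence $\Omega$ is regular everywhere. Let $f(t,z)=z$, whose only critical point is the origin, and let $\psi_k(w)=\langle g_k,w\rangle-\|w\|^2$.

Write $r_k=\mu_2\Delta_k$ and $x_k=(t_k,\phi(t_k))$, and start with $t_0=1$ and $r_0=w_1/6$. The trial point is the point of the graph to the left of $x_k$ at distance $r_k$. It minimizes the model over all feasible steps of length at most $r_k$. Keep the radius after a success, and multiply it by $\sigma_2$ after a failure.

We claim that $r_k\le w_j/6$ whenever $a_j<t_k\le a_{j-1}$. A step of this length that reaches or passes $a_j$ lies over the middle third of $I_j$, so it reduces $f$ by at most $\eta_1w_{j+1}r_k/6$. Success requires a reduction larger than $\eta_1r_k^2$, and thus $r_k<w_{j+1}/6$. The claim follows by induction, and $t_k$ stays positive.

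The sequence $\{t_k\}$ is nonincreasing, so Theorem 5.4 gives $x_k\to0$. For each large $j$, the claim provides a successful iteration whose whole trust region lies over the gap between $I_j$ and $I_{j-1}$. At these iterations $\|\nabla_\Omega f(x_k^C)\|\ge1/\sqrt2$.

## 7. Identification of constraints

Condition (3.4) alone allows the step to leave constraints that the Cauchy point has found. We therefore impose (1.5). It can usually be met without knowing $M$, for example by keeping active the constraints that are active at $x_k^C$, or by not increasing its rank or support.

**Theorem 7.1.** *Let $\Omega$ be closed, let the run converge to $x^*$, and let $M$ be identifiable at $x^*$. Assume that (1.5) holds for all large $k\in\mathcal S$, and that one of the following holds.*

(a) *The models satisfy (1.4), $x^*$ is stationary, and $M$ is flat at $x^*$.*

(b) *The sequence $\{\beta_k\}$ is bounded, and $\Omega$ is super-regular at $x^*$.*

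*Then $x_k\in M$ for all large $k$. In case* (a), *moreover, $\|\nabla_\Omega f(x_k)\|\to0$.*

**Proof.** Lemma 2.2 gives the support condition in both cases. By (3.6) and identifiability, there is an $\epsilon>0$ such that, for large $k$, the inequality $\pi_k<\epsilon$ implies $x_k^C\in M$. Hence, for large $k\in\mathcal S$,

$$\pi_k<\epsilon\ \Longrightarrow\ x_{k+1}\in M. \tag{7.1}$$

In case (b), $\mathcal S$ is infinite and $\pi_k\to0$ along $\mathcal S$, by Theorems 4.2 and 5.4. The conclusion follows.

In case (a), Theorem 5.5 and (7.1) show that $x_k\in M$ for infinitely many $k$. We prove that late iterates cannot leave $M$. By (3.5) and (3.7), $\|c_k\|^2\le2\gamma_3d_k\to0$ along $\mathcal S$, so $x_k^C\to x^*$ along $\mathcal S$. If $k\in\mathcal S$ is large and $x_k\in M$, then Lemma 2.1 with $\kappa=\epsilon/8$ gives

$$\tfrac12\pi_k\|c_k\|\le d_k\le\big(\epsilon/8+\|g_k-g^*\|\big)\|c_k\|\le\tfrac14\epsilon\|c_k\|.$$

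Thus $\pi_k<\epsilon$ and $x_{k+1}\in M$. Unsuccessful iterations do not move the iterate, so $x_k\in M$ for all large $k$.

Finally, fix $\kappa>0$. For large $k$, letting $y$ tend to $z=x_k$ in (2.2) shows that $\langle g^*,w\rangle\ge-\kappa\|w\|$ on $T(x_k)$. Hence $\|\nabla_\Omega f(x_k)\|\le\kappa+\|g_k-g^*\|$, which proves the last assertion. $\square$

If $\Omega$ is regular at $x^*$, the stationarity assumed in (a) follows from Theorem 4.1.

Regularity alone does not suffice in (b). In Example 6.2, select one of the exhibited iterations in each gap, and obtain $M$ by deleting their points $x_k^C$ and $x_{k+1}$ from $\Omega$. The deleted points have $\chi\ge1/\sqrt2$, so $M$ is identifiable. Since $f(x_{k+1})\le f(x_k^C)<f(x_k)$ at these iterations, no other iterate is deleted, and (1.5) holds on $\mathcal S$. Yet the run leaves $M$ infinitely often.

We finish with nonlinear programming. Let

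$$\Omega=\{x: h_j(x)\ge0\ (j\in\mathcal I),\ \ h_j(x)=0\ (j\in\mathcal E)\}$$

for finitely many $C^1$ functions $h_j$, and let $\mathcal A(x)=\{j:h_j(x)=0\}$. A *multiplier* for $x^*$ is a vector $\nu$, supported in $\mathcal A(x^*)$, with $\nu_j\ge0$ for $j\in\mathcal I$ and $g^*=\sum_j\nu_j\nabla h_j(x^*)$.

**Corollary 7.2.** *Let the run converge to $x^*$. Assume that the constraints are affine or satisfy the Mangasarian–Fromovitz condition at $x^*$, that (1.4) holds, and that*

$$\mathcal A(x_k^C)\subset\mathcal A(x_k+s_k),\qquad k\in\mathcal S.$$

*Then $x^*$ is stationary and $\|\nabla_\Omega f(x_k)\|\to0$. For every large $k$, the set $\mathcal A(x_k)$ contains the support of a multiplier for $x^*$.*

**Proof.** Under either assumption, $\Omega$ is regular at each $z\in\Omega$ near $x^*$. Moreover, $N(z)$ consists of the vectors $-\sum_j\nu_j\nabla h_j(z)$ with $\nu$ supported in $\mathcal A(z)$ and $\nu_j\ge0$ on $\mathcal I$ (Rockafellar and Wets, 1998, Theorems 6.14 and 6.46). Theorem 4.1 shows that $x^*$ is stationary. Let $M$ be the set of $z\in\Omega$ for which $\mathcal A(z)$ contains the support of a multiplier for $x^*$. Then (1.5) holds.

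To prove identifiability, suppose that $z_i\to x^*$ with $z_i\in\Omega\setminus M$, and that $v_i\in N(z_i)$ tends to $-g^*$. We may assume that $\mathcal A(z_i)$ is a fixed subset $\mathcal A$ of $\mathcal A(x^*)$. Under the Mangasarian–Fromovitz condition, the coefficients of the $v_i$ are bounded. In the affine case, the $v_i$ lie in a fixed closed cone. Either way there is a multiplier supported in $\mathcal A$, which contradicts $z_i\notin M$.

To prove flatness, fix one multiplier for each of the finitely many possible supports. Let $y,z\in M$, and let $\nu$ be one of these multipliers with support in $\mathcal A(z)$. As $y,z\to x^*$,

$$\langle g^*,y-z\rangle=\sum_j\nu_j\big(h_j(y)-h_j(z)\big)+o(\|y-z\|),$$

and the sum is nonnegative. Exchanging $y$ and $z$ shows that $M$ is flat. Theorem 7.1(a) now applies. $\square$

If the multiplier is unique and strictly complementary, the corollary gives $\mathcal A(x_k)=\mathcal A(x^*)$ for all large $k$. For affine constraints, uniqueness is unnecessary. The corollary then gives $\langle g^*,x_k-x^*\rangle=0$, so every inequality with a positive coefficient in some multiplier is active at $x_k$. At a nondegenerate point this again yields $\mathcal A(x_k)=\mathcal A(x^*)$, which is the identification property of Burke, Moré and Toraldo.

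## References

A.Y. Aravkin, R. Baraldi and D. Orban, "A proximal quasi-Newton trust-region method for nonsmooth regularized optimization," *SIAM Journal on Optimization* 32 (2022) 900–929.

R.J. Baraldi and D.P. Kouri, "A proximal trust-region method for nonsmooth optimization with inexact function and gradient evaluations," *Mathematical Programming* 201 (2023) 559–598.

J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry* (Springer, Berlin, 1998).

J.V. Burke and J.J. Moré, "Exposing constraints," *SIAM Journal on Optimization* 4 (1994) 573–595.

J.V. Burke, J.J. Moré and G. Toraldo, "Convergence properties of trust region methods for linear and convex constraints," *Mathematical Programming* 47 (1990) 305–336.

A.R. Conn, N.I.M. Gould, A. Sartenaer and Ph.L. Toint, "Global convergence of a class of trust region algorithms for optimization using inexact projections on convex constraints," *SIAM Journal on Optimization* 3 (1993) 164–221.

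M.N. Dao, H.M. Phan and L. Roberts, "Projected proximal gradient trust-region algorithm for nonsmooth optimization," arXiv:2501.04889 (2025).

D. Drusvyatskiy and A.S. Lewis, "Optimality, identifiability, and sensitivity," *Mathematical Programming* 147 (2014) 467–498.

W.L. Hare and A.S. Lewis, "Identifying active constraints via partial smoothness and prox-regularity," *Journal of Convex Analysis* 11 (2004) 251–266.

G. Leconte and D. Orban, "Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization," arXiv:2312.15151 (2023).

E. Levin, J. Kileel and N. Boumal, "Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy," *Mathematical Programming* 199 (2023) 831–864.

A.S. Lewis, D.R. Luke and J. Malick, "Local linear convergence for alternating and averaged nonconvex projections," *Foundations of Computational Mathematics* 9 (2009) 485–513.

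A.S. Lewis and T. Tian, "Identifiability, the KL property in metric spaces, and subgradient curves," *Foundations of Computational Mathematics* 25 (2025).

C.-J. Lin and J.J. Moré, "Newton's method for large bound-constrained optimization problems," *SIAM Journal on Optimization* 9 (1999) 1100–1127.

P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geometriae Dedicata* 38 (1991) 211–227.

J.M. Martínez and S.A. Santos, "A trust-region strategy for minimization on arbitrary domains," *Mathematical Programming* 68 (1995) 267–301.

G. Olikier and I. Waldspurger, "Projected gradient descent accumulates at Bouligand stationary points," *SIAM Journal on Optimization* 35 (2025).

M.J.D. Powell, "On the global convergence of trust region algorithms for unconstrained minimization," *Mathematical Programming* 29 (1984) 297–303.

J. Rieussec and F. Bastin, "Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity," arXiv:2606.30202 (2026a).

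J. Rieussec and F. Bastin, "Structural conditions on trust-region radius updates. Part II: second-order convergence and asymptotic radius behaviour," arXiv:2610.26137 (2026b).

R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis* (Springer, Berlin, 1998).

Ph.L. Toint, "Global convergence of a class of trust region methods for nonconvex minimization in Hilbert space," *IMA Journal of Numerical Analysis* 8 (1988) 231–252.

H. Whitney, "Analytic extensions of differentiable functions defined in closed sets," *Transactions of the American Mathematical Society* 36 (1934) 63–89.

S.J. Wright, "Identifiable surfaces in constrained optimization," *SIAM Journal on Control and Optimization* 31 (1993) 1063–1079.
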